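# The Price of Convergence in FedSplit: Sharp Limits on Finitely Many Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning by operator splitting, where each client approximates a proximal map with $H$ gradient evaluations per round. Mitra, Jaafar, Pappas and Hassani argued that the resulting method, `FedSplit`, cannot guarantee linear convergence to the optimum. They also observed it diverging on a quadratic problem for odd $H$. We determine how far both findings extend. For losses with condition number $\kappa$, local gradient descent can make `FedSplit` blow up, for either parity, until $H$ reaches $\frac14\sqrt\kappa\ln\kappa-O(\sqrt\kappa)$, and this is sharp. With more steps the iterates are bounded but may cycle: under the recommended parameters, some finite $H$ guarantees convergence if and only if $\kappa<9$. We then allow any fixed-coefficient first-order solver whose only input is the proximal centre. For `FedSplit` to converge on every instance, with rate $1-\gamma$ and small bias $\varepsilon$, we show that $\Theta(\gamma\kappa\log(1/\varepsilon))$ local gradients per round are necessary and sufficient. On quadratics, $O(\sqrt{\gamma\kappa}\log(1/\varepsilon))$ suffice. The upper bound comes from a new local solver that approximates both the proximal map and its contraction factor.

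## 1 Introduction

In federated learning, $m$ clients cooperate through a server to find the minimizer $x^*$ of $\frac1m\sum_{i=1}^m f_i$. We take each $f_i:\mathbb R^d\to\mathbb R$ to be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.

`FedSplit` [2] solves this problem in $O(\sqrt\kappa)$ rounds per digit of accuracy, provided that clients evaluate proximal maps exactly. In practice, a client replaces its proximal map by a few gradient steps.

In motivating their algorithm `FedLin`, Mitra et al. [1] make two objections to this implementation. The first is that `FedSplit` shares the speed–accuracy conflict of `FedAvg` and `FedProx`. Their evidence is an error floor in the upper bound of [2]. The second is empirical: on a quadratic instance with $\kappa=1000$, their implementation diverged for every odd number of local steps up to $41$, but converged for some even numbers. Two questions follow.

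- Is the divergence an accident of parity or step-size, and how many local steps remove it?
- Can a better local solver avoid the conflict, and what is the best trade-off between speed, accuracy and local work?

### 1.1 Our Contributions

- **The Blow-Up Threshold:** An even number of steps protects `FedSplit` on quadratics, but not on squared hinge losses. For either parity, boundedness requires $\frac14\sqrt\kappa\ln\kappa-O(\sqrt\kappa)$ steps, and this is sharp. Smaller inner step-sizes do not remove the problem (Theorem 1).

- **An Exact Convergence Criterion:** We characterize the pairs $(\kappa,H)$ for which `FedSplit`, with its recommended parameters, always converges. No such pair has $\kappa\ge9$ (Theorem 2).

- **A New Local Solver:** We construct `TaperProx`, which restores contraction at essentially the cost of gradient descent (Theorem 3).

- **A Matching Lower Bound:** No fixed-coefficient solver that keeps `FedSplit` convergent improves on `TaperProx` by more than a constant factor at high accuracy (Theorem 4). Solvers with adaptive coefficients can be accelerated only at the price of an exponentially large Lipschitz constant (Theorem 5).

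### 1.2 Related Work

- **Federated Splitting:** Pathak and Wainwright [2] prove convergence to a neighbourhood under inexact proximal steps. Our Lemma 1 is a relative-error version of their argument. Zhang, Niwa and Kleijn [3] attribute the bias of `FedSplit` to its inner initialization and propose alternatives. Damped variants are discussed in [4]. Methods that start the local solver from a running estimate of $x^*$ can converge exactly and can use accelerated inner loops [3, 5]. They lie outside our model, in which the solver stands in for the proximal map and has the same input.

- **Speed–Accuracy Trade-offs:** The surrogate viewpoint of Section 2 is due to Charles and Konečný [6]. Wang [7] obtains an exact frontier between conditioning and bias for local updates. Both concern quadratics, on which the obstruction found here is absent.

- **Contractive Discretizations:** The closest ideas come from Runge–Kutta theory: disks of contractivity [8], their linear growth with the number of stages [9], and nonlinearly stable realizations of linearly stable schemes [10]. Sanz-Serna and Zygalakis [11] construct convex potentials on which particular schemes expand distances. Our solver has the form of a lossless lattice filter [12], with weights suggested by the one-soliton solution of [13].

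- **Instability in Optimization:** Attia and Koren [14] show that Nesterov's method is exponentially unstable, by varying the curvature along its trajectory. We use the same device for whole classes of solvers. Related phenomena are the failure of derivatives of iterates to converge [15] and the cycles of the heavy-ball method [16].

### 1.3 Notation and Terminology

Let $\mathcal F$ be the class of $\mu$-strongly convex, $L$-smooth functions. We measure heterogeneity by $\sigma^2=\frac1m\sum_i\|\nabla f_i(x^*)\|^2$. For $s>0$, write
$$\operatorname{prox}_{sf}(u)=\arg\min_y\Big\{sf(y)+\tfrac12\|y-u\|^2\Big\},\qquad r(\lambda)=\frac{1-s\lambda}{1+s\lambda},\qquad \bar r=\max\{|r(\mu)|,|r(L)|\}.$$

A *local solver* assigns to each $f$ a map $P_f$. Its *reflection* is $R_f=2P_f-I$. One round of `FedSplit` is
$$\bar x_t=\frac1m\sum_i z_i^{(t)},\qquad z_i^{(t+1)}=(1-\theta)z_i^{(t)}+\theta R_{f_i}\big(2\bar x_t-z_i^{(t)}\big).\tag{1}$$
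The method of [1, 2] has $\theta=1$. We allow $\theta\in[\frac12,1]$, which includes Douglas–Rachford splitting. A solver is **convergent** if $\bar x_t$ has a limit for every instance and every initial state. The limit need not be $x^*$. A *common start* is an initial state in which all $z_i$ are equal.

The gradient-descent solver is
$$y_0=u,\qquad y_{k+1}=y_k-\alpha\big(y_k-u+s\nabla f(y_k)\big),\qquad P_f(u)=y_H.\tag{2}$$
Its recommended parameters [2] are
$$s_*=\frac1{\sqrt{\mu L}},\qquad \alpha_*=\frac1{1+s_*(L+\mu)/2}=\frac{1-\rho^2}2,\qquad\text{where }\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The starting point of the inner loop is not stated in [1]. We use $y_0=u$, as in the description in [3]. Section 2.3 shows that this accounts for the divergence reported in [1].

## 2 Motivation

### 2.1 Problem Setup

A **linear solver** with $H$ gradient calls has the form
$$y_k=u-\sum_{j<k}a_{kj}\nabla f(y_j)\quad(0\le k\le H),\qquad P_f(u)=y_H.\tag{3}$$
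The real coefficients may depend on $\mu$, $L$ and $H$. This class includes gradient descent with any schedule, the heavy-ball, Nesterov and Chebyshev methods, and weighted averages of their iterates.

For complex $\zeta_0,\dots,\zeta_{H-1}$, define
$$w_k=1-\sum_{j<k}a_{kj}\zeta_jw_j,\qquad \mathbf p(\zeta_0,\dots,\zeta_{H-1})=2w_H-1.\tag{4}$$
When all $\zeta_j$ equal $\lambda$, we write $Q_k(\lambda)$ for $w_k$ and $p(\lambda)$ for $\mathbf p$. The *symbol* $p$ has degree at most $H$, and $p(0)=1$. On $f(x)=\frac12(x-c)^\top A(x-c)$,
$$y_k=c+Q_k(A)(u-c),\qquad R_f(u)=c+p(A)(u-c).$$
The symbol of gradient descent is
$$p(\lambda)=r(\lambda)+\big(1-r(\lambda)\big)\big(1-\alpha(1+s\lambda)\big)^H.\tag{5}$$

### 2.2 Surrogate Optimization Problem

**Proposition 1.** *Suppose $|p|<1$ on $[\mu,L]$, and let $\psi=(1-p)/(1+p)$. On every quadratic instance $(A_i,c_i)_{i\le m}$, `FedSplit` converges linearly to the minimizer of $\sum_i(x-c_i)^\top\psi(A_i)(x-c_i)$.*

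**Proposition 2.** *Use (2) with $s_*,\alpha_*$ and $\theta=1$. For even $H$, `FedSplit` converges on all quadratic instances. For odd $H$, it does so if and only if*
$$H>H_*:=\frac{\ln\sqrt\kappa}{\ln(1/\rho)}=\tfrac14\sqrt\kappa\ln\kappa-o(1)\qquad(\kappa\to\infty).$$

Both propositions are proved in Appendix B.

### 2.3 Numerical Illustration

The instance in [1] has $A_1=\operatorname{diag}(1000,1)$ and $A_2=I$. Two rounds multiply the first coordinate of the deviation from the fixed point by $p(L)p(\mu)$. For odd $H$,
$$|p(L)p(\mu)|=\rho^2+2\rho^{H+1}+(1-\rho^2)\rho^{2H}.$$
This decreases in $H$, and equals about $1.005$ at $H=43$ and $0.990$ at $H=45$. So the instance is unstable for exactly the odd values $H\le43$, which include all those tested in [1].

Quadratics thus suggest three remedies: make $H$ even, make $H$ large, or accelerate the inner loop. We will see that none guarantees convergence on $\mathcal F$.

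## 3 Impact of Truncating Gradient Descent

Throughout this section, the solver is (2), with $s=s_*$, $\theta=1$ and $0<\alpha\le\alpha_*$. Set
$$q=1-\alpha(1+\kappa^{-1/2}),\qquad \nu=1-\alpha/\alpha_*.$$
The recommended step-size gives $q=\rho$ and $\nu=0$.

**Theorem 1 (Blow-up threshold).**

*(a) If $q^H<\kappa^{-1/2}$, the iterates are bounded on every instance.*

*(b) If $q^H\ge1000(\kappa^{-1/2}+\nu^H)$, there are two losses on $\mathbb R^2$, both minimized at $0$, and a common start for which $\|\bar x_t\|+\|\bar x_{t+1}\|$ grows exponentially along odd $t$.*

*In particular, for $\alpha=\alpha_*$, blow-up is impossible when $H>H_*$ and possible whenever $1\le H\le H_*-3.5\sqrt\kappa$.*

*Proof.* See Appendix C.

**Theorem 2 (Exact convergence criterion).**

*(a) For $\alpha=\alpha_*$, the solver is convergent if and only if*
$$\Lambda_H:=\rho+2\rho^2+(1-\rho)\rho^H<1.$$
*If $\Lambda_H\ge1$, two scalar losses and a common start produce a cycle of period two. Hence some $H$ makes the solver convergent if and only if $\kappa<9$.*

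*(b) If $\kappa\ge10^6$, the solver is not convergent for any $\alpha\le\alpha_*$ and $H\ge4\alpha_*/\alpha$.*

*Proof.* See Appendix D.

**Main Takeaways:** As $H\to\infty$, the inexact reflection converges pointwise to a $\rho$-contraction. Its worst-case Lipschitz constant, however, tends to $\rho+2\rho^2$, which is nearly $3$ for large $\kappa$. More local steps shrink the cycles but never eliminate them.

Smaller step-sizes do not help. Since $\nu\le q^2$ for $\kappa\ge9$, Theorem 1(b) applies whenever $H\ge16\alpha_*/\alpha$ and $q^H\sqrt\kappa\ge2000$. If $H<16\alpha_*/\alpha$, the total step length $s\alpha H$ is below $32/L$, comparable to one gradient step.

## 4 Proposed Local Solver: `TaperProx`

The cycles above arise because the last gradient calls have too much influence on the output. We therefore average the inner iterates with weights that are small at both ends, and feed the running sum back into the recursion.

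Fix $s>0$, and define
$$\alpha=\frac1{1+s(L+\mu)/2},\qquad \varrho=\frac{\alpha s(L-\mu)}2,\qquad \Gamma(y)=y-\alpha\big(y+s\nabla f(y)\big).$$
Choose $\phi>0$ with $\cosh\frac{\phi(H-1)}2=\varrho\cosh\frac{\phi(H+1)}2$. It exists because the ratio of these hyperbolic cosines runs from $1$ to $0$. For integer $k$, put
$$N_k=\cosh\Big(\phi\big(k-\tfrac{H+1}2\big)\Big),\qquad \tau_k=\varrho\,\frac{N_k}{N_{k+1}},\qquad \omega_k=\tau_{k-1}-\tau_k.$$

> **Algorithm 1: `TaperProx`**
>
> 1. Given $u$, set $y_0=u$ and $b_0=\alpha u$.
> 2. For $k=0,\dots,H-1$, set $y_{k+1}=\big(b_k+\Gamma(y_k)\big)/\tau_k$ and $b_{k+1}=b_k-\omega_{k+1}y_{k+1}$.
> 3. Return $P_f(u)=(\alpha u-b_H)/(1-\varrho^2)$.

The output is the average of $y_1,\dots,y_H$ with weights proportional to $\omega_k$.

**Theorem 3 (Accuracy and contraction).** *`TaperProx` is a linear solver. Let $\varepsilon_H=\varrho^{(H+1)/2}/(1-\varrho^2)$. For all $f\in\mathcal F$ and all $u,u'$,*
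$$\|P_f(u)-\operatorname{prox}_{sf}(u)\|\le\varepsilon_H\|u-\operatorname{prox}_{sf}(u)\|,\tag{6}$$
$$\|R_f(u)-R_f(u')\|\le(\bar r+2\varepsilon_H)\|u-u'\|.\tag{7}$$

We refer to (6) as having *relative error* $\varepsilon_H$.

**Corollary 1.** *Let $1/\kappa\le\gamma\le1/(4\sqrt\kappa)$ and $0<\varepsilon\le1$. Run `TaperProx` with $s=4\gamma/\mu$ and $H\ge6\gamma\kappa\ln(3\kappa/\varepsilon)$. On every instance, a round of `FedSplit` is a $(1-\gamma)$-contraction, and $\|\bar x_\infty-x^*\|\le\varepsilon\sigma/\mu$.*

Both results are proved in Appendix E.

## 5 The Price of Convergence

The proximal subproblem in Corollary 1 has condition number $O(\gamma\kappa)$. On quadratics, Chebyshev iteration therefore gives the same guarantees with $H=O(\sqrt{\gamma\kappa}\log(\kappa/\varepsilon))$. We show that a convergent solver cannot achieve this saving.

On quadratics, a round of `FedSplit` with a linear solver is an affine map. We say that the solver has **speed** $\gamma$ and **bias** $\varepsilon$ if, on every scalar quadratic instance with two clients:

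- the linear part of this map has spectral radius at most $1-\gamma$; and
- its fixed point satisfies $|\bar x_\infty-x^*|\le\varepsilon\sigma/\mu$.

**Theorem 4 (Lower bound for all linear solvers).** *Let $\theta\in[\frac12,1]$. If a convergent linear solver has speed $\gamma\ge64/\kappa$ and bias $\varepsilon$, then*
$$H\ge\frac{\gamma\kappa}9\qquad\text{and}\qquad\varepsilon\ge\kappa^{-4}\exp\Big(-\frac{64H}{\gamma\kappa}\Big).$$

The theorem does not assume that the solver was designed to approximate a proximal map. Together with Corollary 1, it gives the following.

**Corollary 2.** *For $64/\kappa\le\gamma\le1/(4\sqrt\kappa)$ and $\varepsilon\le\kappa^{-5}$, the least $H$ for which a convergent linear solver has speed $\gamma$ and bias $\varepsilon$ is $\Theta(\gamma\kappa\ln(1/\varepsilon))$.*

One might hope to do better by choosing the coefficients adaptively. An **adaptive solver** has the form (3), where $a_{kj}$ may be any continuous function of the values and gradients seen before step $k$.

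**Theorem 5 (Acceleration forces instability).** *Let $s=s_*$. Suppose an adaptive solver in dimension $H+4$ has relative error $\varepsilon\le(8\kappa(H+2))^{-2}$ on $\mathcal F$, and that*
$$\vartheta:=\max\Big\{3\kappa^{-1/4},\ \frac{96H}{\sqrt\kappa\ln(1/\varepsilon)}\Big\}\le\frac12.$$
*Then $\sup_{f\in\mathcal F}\operatorname{Lip}(R_f)\ge\varepsilon^{-1/(8\vartheta)}$.*

Theorems 4 and 5 are proved in Appendix F.

**Main Takeaways:** The conflict described in [1] holds for every convergent linear solver. At the accelerated round complexity $\gamma\asymp\kappa^{-1/2}$, each further digit of accuracy costs $\Theta(\sqrt\kappa)$ local gradients in every round. An adaptive solver with the accelerated cost $H=O(\kappa^{1/4}\ln(1/\varepsilon))$ has Lipschitz constant $\varepsilon^{-\Omega(\kappa^{1/4})}$. These bounds concern convergence and stability. They do not prevent an accelerated solver from keeping the iterates in a small neighbourhood of $x^*$.

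## 6 Conclusions and Open Problems

We located the blow-up threshold of inexact `FedSplit`, characterized when it converges, and found the optimal trade-off between speed, bias and local work for linear solvers. Three questions remain.

- For even $H$, what is the exact term of order $\sqrt\kappa$ in the blow-up threshold?
- The cycles behind Theorems 2(b) and 4 use unequal initial states. Can they always be reached from a common start?
- Our cycles use rapidly varying Hessians. How does Corollary 2 change when the Hessians are Lipschitz?

## Appendix A. Useful Results and Facts

We use the following standard facts for $f\in\mathcal F$.

- The map $y\mapsto y-\alpha(y+s\nabla f(y))$ is Lipschitz with constant $\max_{\lambda\in\{\mu,L\}}|1-\alpha(1+s\lambda)|$.
- The exact reflection $2\operatorname{prox}_{sf}-I$ is $\bar r$-Lipschitz [17].

States carry the norm $\|z\|^2=\frac1m\sum_i\|z_i\|^2$. The map $(z_i)\mapsto(2\bar x-z_i)$ is an isometry. So if every $R_{f_i}$ is $\Lambda$-Lipschitz, a round is $(1-\theta+\theta\Lambda)$-Lipschitz. With two clients, client 1 receives the input $z_2$ and client 2 receives $z_1$.

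**Lemma 1 (Error floor).** *If a solver has relative error $\epsilon$ and $\bar r+(1+\bar r)\epsilon<1$, then the state is bounded and*
$$\limsup_t\|\bar x_t-x^*\|\le\frac{2\epsilon s\sigma}{1-\bar r-(1+\bar r)\epsilon}.$$

*Proof.* Let $z_i^*=x^*-s\nabla f_i(x^*)$ and $u_i^*=2x^*-z_i^*$. The $z_i^*$ average to $x^*$, and the exact reflection $R_i^{\rm ex}$ sends $u_i^*$ to $z_i^*$. Hence
$$\|R_{f_i}(u)-R_i^{\rm ex}(u)\|\le\epsilon\|u-R_i^{\rm ex}(u)\|\le\epsilon(1+\bar r)\|u-u_i^*\|+2\epsilon s\|\nabla f_i(x^*)\|.$$
It follows that
$$\|z^{(t+1)}-z^*\|\le\big(1-\theta+\theta\bar r+\theta(1+\bar r)\epsilon\big)\|z^{(t)}-z^*\|+2\theta\epsilon s\sigma.$$
Iterate, and use $\|\bar x_t-x^*\|\le\|z^{(t)}-z^*\|$. ∎

**Lemma 2 (Prescribing curvature).** *Let $f_0$ be a quadratic with Hessian $A$. Let $y_k$ be finitely many distinct points, and let $B_k$ be symmetric matrices. Suppose $A$ and all $B_k$ have spectra in $(\mu,L)$. Then some $f\in\mathcal F$ satisfies, near each $y_k$,*
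$$f(x)=f_0(x)+\tfrac12(x-y_k)^\top(B_k-A)(x-y_k).$$

*Proof.* Take disjoint balls of radius $R$ about the $y_k$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<\delta\le1$, put $\chi_k(x)=\chi\big(\delta\ln(\|x-y_k\|/R)\big)$ and
$$f(x)=f_0(x)+\tfrac12\sum_k\chi_k(x)\,(x-y_k)^\top(B_k-A)(x-y_k).$$
For $j=1,2$, we have $\|\nabla^j\chi_k(x)\|=O(\delta)\|x-y_k\|^{-j}$. So in the $k$-th ball,
$$\nabla^2f=(1-\chi_k)A+\chi_kB_k+O(\delta L).$$
For small $\delta$, its spectrum lies in $[\mu,L]$. ∎

Let $\mathbb D\subset\mathbb C$ be the closed disk with diameter $[\mu,L]$, and identify $\mathbb R^2$ with $\mathbb C$. We will use the following observation.

**(F)** *For $\zeta$ in the interior of $\mathbb D$ and $w\in\mathbb C$, some real symmetric $2\times2$ matrix $B$ with spectrum in $(\mu,L)$ satisfies $Bw=\zeta w$.*

Indeed, with $\bar\lambda=(L+\mu)/2$, take $B=\bar\lambda I+|\zeta-\bar\lambda|S$ for a suitable reflection $S$ of the plane.

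**Lemma 3 (Extrapolation).** *Let $G$ be a polynomial of degree at most $n$, with $|G|\le\eta$ on $[\mu,L]$ and $|G|\le M$ on $\mathbb D$. Put $\beta=2(\mu+1/s)/(L-\mu)$. For $\sqrt{2\beta}\le\vartheta\le1$,*
$$|G(-1/s)|\le\eta^{1-\vartheta}M^{\vartheta}\exp(2n\beta/\vartheta).$$

*Proof.* Change variables affinely so that $\mathbb D$ becomes the unit disk and $-1/s$ becomes $1+\beta$. By the maximum principle applied to $G(x)/x^n$, we have $|G(x)|\le M|x|^n$ for $|x|\ge1$.

Let $h=2\beta/\vartheta^2\le1$ and $J(w)=1-h+\frac h2(w+w^{-1})$. On $|w|=1$, we have $J(w)\in[-1,1]$, so $|G\circ J|\le\eta$. On $|w|=e$, we have $|J(w)|\le1+h$, so $|G\circ J|\le Me^{nh}$.

Hadamard's three-circles theorem gives $|G|\le\eta^{1-\vartheta}M^\vartheta e^{nh\vartheta}$ on the ellipse $J(\{|w|=e^\vartheta\})$. This ellipse encloses $1+\beta$, because $h(\cosh\vartheta-1)\ge\beta$. The maximum principle finishes the proof. ∎

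## Appendix B. Proof of Propositions 1 and 2

**Proposition 1.** Each reflection is a contraction, so a round is one too. At the fixed point,
$$z_i-c_i=p(A_i)(2\bar x-z_i-c_i),$$
which rearranges to $z_i-\bar x=-\psi(A_i)(\bar x-c_i)$. Summing over $i$ gives $\sum_i\psi(A_i)(\bar x-c_i)=0$. ∎

**Proposition 2.** By (5), $p=r+(1-r)v^H$, where $v=1-\alpha_*(1+s_*\lambda)$. Both $r$ and $v$ lie in $[-\rho,\rho]$, and both equal $-\rho$ at $\lambda=L$. So $p<1$ throughout $[\mu,L]$.

For even $H$, also $p\ge-\rho$, and Proposition 1 applies. For odd $H$, the minimum of $p$ is $p(L)=-\rho-(1+\rho)\rho^H$. This exceeds $-1$ exactly when $\rho^H<\kappa^{-1/2}$. Otherwise, identical losses $Lx^2/2$ give $\bar x_{t+1}=p(L)\bar x_t$, which has no limit for $\bar x_1\ne0$. ∎

## Appendix C. Proof of Theorem 1

The inner iteration contracts by $q$, so the solver has relative error $q^H$. Since $\bar r=\rho$ and $(1-\rho)/(1+\rho)=\kappa^{-1/2}$, part (a) follows from Lemma 1.

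For part (b), put
$$a=\kappa^{-1/2},\qquad \Delta=a+\nu^H,\qquad h=\frac{\alpha s(L-\mu)}2=\rho(1-\nu)=q-\nu.$$
The hypothesis gives $\Delta\le10^{-3}$. We also have $\alpha_*\le2a$ and $\alpha a\le h<1$.

**The first client.** Write $x_+=\max\{x,0\}$, and let
$$f_1(X,Y)=\frac\mu2(X^2+Y^2)+\frac{L-\mu}4\,Y_+^2+\frac{L-\mu}8\,(Y-X)_+^2.$$
Then $f_1\in\mathcal F$, and $R_{f_1}$ is positively homogeneous. From $u=(1,4)$, the inner iterates satisfy
$$X_{k+1}=qX_k+\alpha+d_k,\qquad Y_{k+1}=qY_k+4\alpha-h(Y_k)_+-d_k,$$
where $d_k=\frac h2(Y_k-X_k)_+$. Let $S_k=\sum_{j<k}d_j$.

By induction, $Y_k\le4$ and $X_k\le1+S_k$. The first bound gives
$$Y_{k+1}\ge Y_k-4\alpha a-4h-d_k,$$
so $Y_k\ge4-8hk-S_k$. For $k\le1/(8h)$, we therefore have $Y_k-X_k\ge2(1-S_k)$, and hence
$$1-S_{k+1}\le(1-h)(1-S_k).$$

Bernoulli's inequality gives $hH\ge\rho(1-\nu^H)>1/8$. Thus $H\ge\lfloor1/(8h)\rfloor+1$, and $S_H\ge1-e^{-1/8}\ge1/9$. Unrolling the recursion for $X_k$ yields
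$$X_H\ge\frac1{1+a}+q^HS_H\ge1-a+\frac{q^H}9.$$
Moreover, $Y_{k+1}\le\nu(Y_k)_++4\alpha$, so $Y_H\le4\nu^H+4\alpha_*\le4\nu^H+8a$. Consequently,
$$\begin{aligned}\|R_{f_1}(u)\|^2-17&=4\big(X_H(X_H-1)+Y_H(Y_H-4)\big)\\&\ge4(X_H-1-4Y_H)\ \ge\ \tfrac49q^H-132\Delta\ \ge\ 312\Delta.\end{aligned}\tag{8}$$

**The second client.** Put $\tau=\rho^2-(1+\rho^2)\nu^H\ge1-4\Delta$. By (5), $p(\frac{L+\mu}2)=-\tau$ and $p(\mu)\ge\tau$. So $p$ takes both values $\pm\tau$ on $[\mu,L]$.

We can therefore choose a quadratic $f_2\in\mathcal F$, minimized at $0$, such that $R_{f_2}$ is $\tau$ times any given reflection of the plane. Choose the reflection that sends the direction of $R_{f_1}(u)$ to that of $u$. Then $R_{f_2}(R_{f_1}(u))=gu$ with $g>0$, and by (8),
$$g^2\ge\frac{(1-8\Delta)(17+312\Delta)}{17}>1.$$

**Completing the proof of Theorem 1.** Start from $z_1=z_2=u$. For $t=2j+1$, homogeneity gives $z_2^{(t)}=g^ju$ and $z_1^{(t+1)}=g^jR_{f_1}(u)$. Since $\|z_2^{(t+1)}\|\le\|z_1^{(t)}\|$, the triangle inequality yields
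$$2\|\bar x_t\|+2\|\bar x_{t+1}\|\ge\|z_1^{(t+1)}\|-\|z_2^{(t)}\|=g^j\big(\|R_{f_1}(u)\|-\|u\|\big).$$
The right side grows exponentially by (8). The last assertion of the theorem follows from $\ln(1/\rho)\ge2/\sqrt\kappa$ and $\ln1000<7$. ∎

## Appendix D. Proof of Theorem 2

### D.1 The Recommended Step-Size

**Sufficiency.** Write (2) as $y_{k+1}=\alpha_*u+\Gamma(y_k)$, where $\Gamma$ is $\rho$-Lipschitz. By induction, $u\mapsto y_k$ is Lipschitz with constant
$$n_k=\frac{1+\rho}2+\frac{1-\rho}2\,\rho^k.$$
Since $R_f(u)=2\Gamma(y_{H-1})-\rho^2u$, the reflection is Lipschitz with constant $2\rho n_{H-1}+\rho^2=\Lambda_H$. If $\Lambda_H<1$, a round is a contraction.

**Necessity.** Suppose $\Lambda_H\ge1$. Since $p(\mu)>0>p(\frac{L+\mu}2)$, there is $\lambda_0\in(\mu,\frac{L+\mu}2)$ with $p(\lambda_0)=0$. For $f_0(x)=\frac{\lambda_0}2(x-1)^2$, we have $R_{f_0}\equiv1$. From $u=-1$, the inner iterates increase strictly from $y_0=-1$ to $y_H=0$.

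Choose any slopes $\lambda^{(0)},\dots,\lambda^{(H-1)}\in[\mu,L]$, and take small disjoint intervals in $(-\infty,0)$ around $y_0,\dots,y_{H-1}$. On the $k$-th interval, replace $f_0'$ by a continuous function with three linear pieces. It agrees with $f_0'$ at $y_k$ and at both endpoints, and its middle piece, around $y_k$, has slope $\lambda^{(k)}$. If the middle piece is short enough, the outer slopes are close to $\lambda_0$. This defines $f_1\in\mathcal F$.

Near $u=-1$, the map $R_{f_1}$ is affine with slope $2w_H-1$, where
$$w_0=1,\qquad w_{k+1}=v_kw_k+\alpha_*,\qquad v_k=1-\alpha_*(1+s\lambda^{(k)}).$$
Each $v_k$ can be chosen freely in $[-\rho,\rho]$. Take $v_k=\rho$ for $k<H-1$. The slope is then $2v_{H-1}n_{H-1}-\rho^2$, which takes every value in $[-\Lambda_H,-\rho^2]$. Choose the value $-1$. For all small $\delta\ge0$,
$$R_{f_1}(-1+\delta)=1-\delta,\qquad R_{f_1}(1-\delta)=1.$$
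The second identity holds because a run from near $1$ never meets the modified intervals.

Let $f_2(x)=f_1(-x)$, so that $R_{f_2}(u)=-R_{f_1}(-u)$. From a common start, the state evolves as
$$(-1+\delta,\,-1+\delta)\to(1-\delta,\,-1)\to(1,\,-1+\delta)\to(1-\delta,\,-1)\to\cdots$$
For $\delta>0$, the average $\bar x_t$ alternates between $-\delta/2$ and $\delta/2$.

Finally, $\Lambda_H$ decreases strictly to $\rho+2\rho^2$. This limit is below $1$ exactly when $\rho<\frac12$, that is, when $\kappa<9$. ∎

### D.2 Cycles for General Linear Solvers

**Lemma 4.** *Let $K=(2-\theta)/\theta$. A linear solver with $|p(\mu)|<1$ is not convergent if either*

*(i) $\max_{\mathbb D}|p|>K$; or*

*(ii) the polynomials $Q_0,\dots,Q_{H-1}$ are distinct and $\max_{\mathbb D^H}|\mathbf p|>K$.*

*Proof.* Consider the image of the open disk under $p$ in case (i), or of the open polydisk under $\mathbf p$ in case (ii). It is open and connected, and it contains points of modulus below $1$ and above $K$. So it contains some $\xi$ with $|\xi|=K$ and $\xi\ne K$. Fix interior points $\zeta_k$ with $\mathbf p(\zeta_0,\dots,\zeta_{H-1})=\xi$, all equal in case (i). Let $w_k$ be given by (4).

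Choose $\lambda_0\in(\mu,L)$ such that $|p(\lambda_0)|<1$ and such that $Q_j(\lambda_0)=Q_k(\lambda_0)$ only if $Q_j\equiv Q_k$. On $\mathbb C$, the two losses $\frac{\lambda_0}2|x-1|^2$ and $\frac{\lambda_0}2|x+1|^2$ have the fixed state
$$z_1^\circ=-z_2^\circ=\frac{1-p(\lambda_0)}{1+p(\lambda_0)}.$$
At this state, client 1 queries the points $1+Q_k(\lambda_0)(z_2^\circ-1)$, and $z_2^\circ\ne1$. Two queries coincide only if $Q_j\equiv Q_k$. That can happen only in case (i), where it implies $(w_j,\zeta_j)=(w_k,\zeta_k)$. The same holds for client 2.

By (F) and Lemma 2, we can give client 1 a constant Hessian $B_k$ near its $k$-th query, with $B_kw_k=\zeta_kw_k$. Likewise, give client 2 Hessians with $B_k'(\xi\bar w_k)=\bar\zeta_k\,\xi\bar w_k$.

The gradients at the queries are unchanged, so $z^\circ$ is still a fixed state. Near it, the reflections are real-affine. Since the $a_{kj}$ are real, their linear parts satisfy
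$$J_1(1)=\xi,\qquad J_2(\xi)=\xi\bar\xi=K^2.$$
For small real $\delta$, one round therefore multiplies the deviation $z-z^\circ=\delta(-\xi/K,\,1)$ by $1-\theta-\theta K=-1$. Thus $\bar x_t$ alternates between the distinct points $\pm\frac\delta2(1-\xi/K)$. ∎

**Completing the proof of Theorem 2.** For part (b), note that gradient descent has $\deg Q_k=k$ and $|p(\mu)|<1$. By Lemma 4(ii), it suffices to find a point of $\mathbb D^H$ with $\operatorname{Re}w_H<0$.

Let $a$ and $h$ be as in Appendix C. Recursion (4) becomes $w_{k+1}=v_kw_k+\alpha$, where $v_k$ ranges over the disk with centre $q-h$ and radius $h$. Put $n=\lceil\pi/h\rceil$ and $\varphi=\pi/n$. Since $h=\rho\alpha/\alpha_*$ and $a\le10^{-3}$, we have $4\le n\le H$ and $n\alpha\le5\alpha_*\le10a$.

Use $v_k=q$ for the first $H-n$ steps, so that $w_{H-n}\ge1/(1+a)$. For the last $n$ steps, use
$$v=\frac{qe^{i\varphi}}{\cos\varphi+\sin\varphi}.$$
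This is admissible, because $q-v=c(1-i)$ with $0\le c\le\varphi\le h$. Moreover, $|v|\le1$, and $v^n$ is real with $v^n\le-q^ne^{-\pi}$. Since $q^n\ge1-20a$,
$$\operatorname{Re}w_H\le-\frac{(1-20a)e^{-\pi}}{1+a}+10a<0.\qquad\blacksquare$$

## Appendix E. Proof of Theorem 3 and Corollary 1

**The weights.** We have $N_1=N_H=\varrho N_0$ and $N_{H+1}=N_0$. Hence $\tau_0=1$ and $\tau_H=\varrho^2$. The identity $N_{k-1}N_{k+1}-N_k^2=\sinh^2\phi$ gives
$$\omega_k=\frac{\varrho\sinh^2\phi}{N_kN_{k+1}}=\varrho^2\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)>0.\tag{9}$$
Since $N_0\le e^\phi N_1$, we have $e^{-\phi}\le\varrho$. Therefore
$$\omega_0=\frac{\sinh^2\phi}{N_0^2}\le e^{-\phi(H-1)}\le\varrho^{H-1}.$$

**An energy inequality.** Run step 2 of Algorithm 1 from two arbitrary pairs $(b_0,y_0)$, and let $\delta$ denote differences between the runs. Define
$$E_k=\frac{\|\delta b_k\|^2}{\tau_k}+\omega_k\|\delta y_k\|^2.$$
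Write $y=\delta y_{k+1}$ and $g=\delta\Gamma(y_k)$, so that $\|g\|\le\varrho\|\delta y_k\|$. The updates give $\delta b_k=\tau_ky-g$ and $\delta b_{k+1}=\tau_{k+1}y-g$. Expanding, and then using (9),
$$E_{k+1}=\tau_k\|y\|^2-2\langle y,g\rangle+\frac{\|g\|^2}{\tau_{k+1}}=\frac{\|\delta b_k\|^2}{\tau_k}+\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)\|g\|^2\le E_k.$$
Hence
$$\|\delta b_H\|\le\varrho\|\delta b_0\|+\varrho^{(H+1)/2}\|\delta y_0\|.\tag{10}$$

**Accuracy.** The point $y^*=\operatorname{prox}_{sf}(u)$ satisfies $y^*=\alpha u+\Gamma(y^*)$. By induction, the run from $(\alpha u,y^*)$ has $y_k=y^*$ and $b_k=\tau_ky^*-\Gamma(y^*)$. In particular, it has $b_H=\alpha u-(1-\varrho^2)y^*$. Comparing it with the actual run through (10) proves (6).

The iterates and the output are fixed linear combinations of $u$ and the gradients. The same induction shows that they all equal $u$ when $\nabla f\equiv0$. So the solver has the form (3).

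**Contraction.** Put $c_0=\frac{2\alpha}{1-\varrho^2}-1$ and $c_1=\frac{2\alpha\varrho}{1-\varrho^2}$. Then
$$R_f(u)=c_0u-\frac{2b_H}{1-\varrho^2},$$
and (10) gives $\operatorname{Lip}(R_f)\le|c_0|+c_1+2\varepsilon_H$. Since $1-\varrho=\alpha(1+s\mu)$ and $1+\varrho=\alpha(1+sL)$, we have $c_0+c_1=r(\mu)$ and $c_0-c_1=r(L)$. Thus $|c_0|+c_1=\bar r$, which proves (7). ∎

**Proof of Corollary 1.** Since $s\le s_*$, we have $\bar r=r(\mu)\le1-s\mu=1-4\gamma$. Also $1/(1-\varrho)\le1+sL/2\le3\gamma\kappa$, so
$$\varepsilon_H\le3\gamma\kappa\,e^{-H/(6\gamma\kappa)}\le\gamma\varepsilon.$$
By (7), the reflections are $(1-2\gamma)$-Lipschitz. As $\theta\ge\frac12$, a round is a $(1-\gamma)$-contraction. Lemma 1 bounds the bias by $2\gamma\varepsilon s\sigma/(2\gamma)\le\varepsilon\sigma/\mu$. ∎

## Appendix F. Proof of Theorems 4 and 5

### F.1 Linear Solvers

**The symbol is bounded on a disk.** If both clients have curvature $\lambda$, the linear part of a round has eigenvalues $1-\theta\pm\theta p(\lambda)$. Speed $\gamma$ therefore forces $|p|\le1-\gamma$ on $[\mu,L]$. Since the solver is convergent, Lemma 4(i) gives
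$$|p|\le\frac{2-\theta}{\theta}\le3\quad\text{on }\mathbb D.\tag{11}$$

**Speed.** Bernstein's inequality states that a polynomial of degree at most $H$, bounded by $3$ on the unit disk, has derivative at most $3H|x|^{H-1}$ in modulus for $|x|\ge1$. Rescaling and integrating from $\mu$ to $0$ gives
$$\gamma\le p(0)-p(\mu)\le3\big(e^{2H/(\kappa-1)}-1\big).$$
As $\gamma\le1$ and $\kappa\ge64$, this yields $H\ge\frac{\kappa-1}2\ln(1+\frac\gamma3)\ge\gamma\kappa/9$.

**Bias.** On $[\mu,L]$, we have $\gamma/2\le\psi\le2/\gamma\le\kappa/32$. Define
$$s=\frac{\psi(\mu)}\mu,\qquad G(\lambda)=1-p(\lambda)-s\lambda\big(1+p(\lambda)\big).$$
Then $\deg G\le H+1$ and $G(-1/s)=2$.

Consider $f_1(x)=\frac\lambda2(x-1)^2$ and $f_2(x)=\frac\mu2x^2$. Here $x^*=\sigma/\mu=\lambda/(\lambda+\mu)$. By Proposition 1, $\bar x_\infty=\psi(\lambda)/(\psi(\lambda)+\psi(\mu))$. The bias assumption becomes
$$|\psi(\lambda)-s\lambda|\le\varepsilon\frac\lambda\mu\big(\psi(\lambda)+\psi(\mu)\big)\le\frac{\varepsilon\kappa^2}{16}.$$
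Since $G=(1+p)(\psi-s\lambda)$, we obtain $|G|\le\varepsilon\kappa^2/8$ on $[\mu,L]$. By (11), we also have $|G|\le4+4sL\le\kappa^2/4$ on $\mathbb D$.

The parameter of Lemma 3 satisfies
$$\beta\le\frac{2(1+2/\gamma)}{\kappa-1}\le\frac8{\gamma\kappa}\le\frac18.$$
Applying that lemma with $\vartheta=\frac12$ and squaring gives
$$4\le\frac{\varepsilon\kappa^4}{32}\exp\Big(\frac{64(H+1)}{\gamma\kappa}\Big).$$
Since $64/(\gamma\kappa)\le1$, Theorem 4 follows. ∎

### F.2 Adaptive Solvers

Let $K=\max\{1,\sup_f\operatorname{Lip}(R_f)\}$ and $N=H+2$. Let $\lambda_1,\dots,\lambda_N\in(\mu,L)$ be the zeros of the $N$-th Chebyshev polynomial of $[\mu,L]$. On $\mathbb R^N\times\mathbb C$, take
$$f_0(x,w)=\tfrac12\sum_j\lambda_jx_j^2+\tfrac{L+\mu}4|w|^2,\qquad u=(1,\dots,1;\,0).$$
Freeze the coefficients that the solver uses on this input. They define a linear solver, with polynomials $Q_k$ and symbol $p$. Set
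$$G(\lambda)=(1+s\lambda)\big(r(\lambda)-p(\lambda)\big)=1-s\lambda-(1+s\lambda)p(\lambda).$$
Then $\deg G<N$ and $G(-1/s)=2$.

**The bound on the interval.** Every coordinate of $u-\operatorname{prox}_{sf_0}(u)$ has modulus at most $1$. The accuracy assumption therefore bounds the root mean square of the values $G(\lambda_j)$ by $2\varepsilon(1+\sqrt\kappa)$. Expand $G$ in Chebyshev polynomials. Their discrete orthogonality and the Cauchy–Schwarz inequality give
$$|G|\le2\varepsilon(1+\sqrt\kappa)\sqrt{2N}\quad\text{on }[\mu,L].$$

**The bound on the disk.** Fix $\zeta$ in the interior of $\mathbb D$. All queries on $f_0$ have $w=0$. Since $N>H$, two queries coincide only if $Q_j\equiv Q_k$.

By (F) and Lemma 2, change the $w$-block of the Hessian near the $k$-th query to a matrix $B_k$ with $B_kQ_k(\zeta)=\zeta Q_k(\zeta)$. Call the resulting loss $f$. Its values and gradients at the queries are unchanged, so the run from $u$ is unchanged.

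Now start from $u+(0;\delta)$ with $\delta$ real. As $\delta\to0$, continuity shows inductively that the queries and coefficients converge to those of the original run. The $w$-component of the $k$-th query, divided by $\delta$, therefore converges to $Q_k(\zeta)$. That of the reflection, divided by $\delta$, converges to $p(\zeta)$. Hence $|p(\zeta)|\le K$, and $|G|\le2K(1+\sqrt\kappa)$ on $\mathbb D$.

**Completing the proof of Theorem 5.** Here $\beta=2/(\sqrt\kappa-1)\le3/\sqrt\kappa$, so $\vartheta\ge\sqrt{2\beta}$. Lemma 3 and the hypotheses on $\varepsilon$ and $\vartheta$ give
$$1\le\sqrt{8\kappa N}\;\varepsilon^{1-\vartheta}K^{\vartheta}\exp\Big(\frac{12H}{\vartheta\sqrt\kappa}\Big)\le\varepsilon^{-1/4}\,\varepsilon^{1/2}\,K^{\vartheta}\,\varepsilon^{-1/8}.$$
Thus $K\ge\varepsilon^{-1/(8\vartheta)}>1$, which proves the theorem. ∎
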